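# BIRTH OF OPTIMAL PERIODIC CONTROLS FROM A PULSE IN STABLE PARABOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an interior steady state ceases to minimize the average cost while it still passes the Π-test strictly. The systems are semilinear parabolic equations in a Hilbert space which forget their initial state exponentially. The control enters linearly and is charged quadratically.

Under a nondegeneracy assumption on the slowest modes of the optimality system, either a distant regime ties with the steady state, or a pulse of zero excess cost appears. Oscillating slowest modes force the first alternative. Suppose that there is no such tie, and that the pulse is unique, nondegenerate and interior to the control constraint. Then just beyond the threshold one periodic train of pulses is optimal among all controls, periodic or not, and it is the only periodic optimum up to phase. Its period and its gain are determined asymptotically. This transition persists under perturbations of the cost, and it occurs for the linear heat equation with one actuator.

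## 1. INTRODUCTION

Consider the following problem, in which the period $\tau>0$ is free:

Minimize

(1.1) $\quad \frac1\tau\int_0^\tau \ell(y(t),u(t))\,dt,\qquad \ell(y,u):=g(y)+\frac12|u|^2,\qquad$ s.t.

(1.2) $\quad y'(t)=Ay(t)+f(y(t))+Bu(t)$

(1.3) $\quad y(0)=y(\tau)$

(1.4) $\quad u$ measurable with values in $\Omega$.

Here $Y$ and $U$ are real separable Hilbert spaces, $A$ generates a compact analytic semigroup in $Y$, $B:U\to Y$ is bounded, and $\Omega\subset U$ is bounded, closed and convex. The map $f:Y\to Y$ is $C^\infty$, and each of its derivatives is bounded on bounded sets. The plant is fixed. The cost $g$ varies in the space $\mathcal G$ of bounded $C^\infty$ functions on $Y$ with bounded derivatives, equipped with the $C^3$ norm.

We assume that for every bounded set of initial states there are $C,\omega>0$ such that the solutions starting in it exist for $t\ge0$, and any two of them with the same control satisfy

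(1.5) $\quad |y(t)|\le C,\qquad |y(t)-\tilde y(t)|\le Ce^{-\omega t}|y(0)-\tilde y(0)|.$

This holds, for instance, if $A+f'(y)+\omega I$ is dissipative for all $y$. The infimum in (1.1)–(1.4) is denoted by $m(g)$.

The classical tool for deciding whether oscillations improve a steady state is the Π-test [3], [4]. Colonius [8] carried the underlying second order condition over to Hilbert spaces (cp. also [9]). Such tests concern small oscillations. They do not say what the optimal operation is, and a steady state which passes them may still be beaten by a large excursion. Our subject is the loss of optimality in this second way. We call a cost at which it happens a *hidden threshold*.

Exactly periodic optima are known in planar problems [2], for scalar second order Lagrangians [16], under reflection positivity [15], and for $C^2$-generic Tonelli Lagrangians [11]. The periodic turnpike theorems in Hilbert spaces [19], [20] concern periodic data. Closer to our question is the work on minimizing homoclinic orbits of mechanical systems on tori [5], and on the periodic minimizers near them for two degrees of freedom [6], [7]. It is also classical that periodic orbits accumulate at a nondegenerate homoclinic orbit of a Hamiltonian system [10], [21], [22]. Finally, logarithmic onset laws and the role of oscillating tails are familiar from the physics of domain walls [13], [14]. We use all of these ideas. The contribution here is to prove global optimality and uniqueness of the bifurcating cycle, for all nearby costs, in infinite dimensions, with any number of controls and without a prescribed homology class.

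Sections 2 and 3 provide the tools. Section 4 gives a lower bound for the gain beyond every hidden threshold. It also shows that a *principal* threshold (Definition 4.4) is caused by a distant optimal regime or by pulses. Section 5 contains the main result, Theorem 5.4. Near a *regular* threshold $g$ (Definition 5.1) the optimum is unique up to phase, and is steady or periodic. Along a family $g-\mu\varphi$ crossing the threshold transversally,

$$\text{gain}\sim\frac{\text{const}\cdot\mu}{\log(1/\mu)},\qquad \text{period}=\frac1\lambda\Big(\log\frac1\mu+\log\log\frac1\mu\Big)+\text{const}+o(1),$$

where $\lambda$ is the smallest positive eigenvalue of the linearized optimality system. Section 6 constructs regular thresholds for the heat equation.

## 2. CALIBRATED PROCESSES AND THE MAXIMUM PRINCIPLE

We first adapt some standard arguments of ergodic control and weak KAM theory [1], [12].

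By (1.5), every control on $\mathbb R$ has exactly one solution which is bounded on $\mathbb R$. We call such a pair $(y,u)$ a *process*. Periodic controls give periodic processes, and every solution approaches a process exponentially. The states of all processes form a bounded set $X$, which is forward invariant under all controls.

Since the semigroup is compact, every sequence of processes has a subsequence converging to a process, locally uniformly in $y$ and weakly in $L^2_{loc}$ in $u$. Hence $X$ is compact. The integral of $\ell$ over a compact interval is lower semicontinuous for this convergence.

**Proposition 2.1** There is a continuous $V:X\to\mathbb R$ with

(2.1) $\quad V(x)=\min\big\{\int_0^t(\ell(y,u)-m(g))\,ds+V(y(t)):\ y(0)=x\big\},\quad t\ge0.$

Every such $V$ has Lipschitz constant at most $C\sup|g'|$. No solution of (1.2), (1.4) on $[0,\infty)$ has lower limiting average cost below $m(g)$.

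*Proof:* By (1.5), the value functions $V_\varepsilon$ with discount rate $\varepsilon$ are uniformly Lipschitz on $X$. Along a sequence $\varepsilon\to0$, $\varepsilon V_\varepsilon$ tends to a constant $c$ and $V_\varepsilon-\min V_\varepsilon$ tends to a function $V$. Dynamic programming and compactness give (2.1) with $c$ in place of $m(g)$.

Thus no limiting average is below $c$, and some solution has $\int_0^\tau\ell=c\tau+O(1)$. Repeat its control on $[0,\tau]$ periodically. By (1.5), the resulting periodic process also costs $c\tau+O(1)$ per period. Hence $c=m(g)$. For the Lipschitz bound, use the minimizing control of one initial state at another and let $t\to\infty$. □

For a solution in $X$ define the *defect*

$$E(s,t):=\int_s^t(\ell-m(g))+V(y(t))-V(y(s)).$$

It is nonnegative and additive over adjacent intervals.

**Definition 2.2** A process is *calibrated* if $E\equiv0$ for some continuous solution $V$ of (2.1).

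**Lemma 2.3** (i) Calibrated processes exist. If $g_n\to g$, every limit of processes calibrated for $g_n$ is calibrated for $g$.

(ii) A periodic process is calibrated if and only if its average cost is $m(g)$.

(iii) If the average cost of a solution on $[0,\infty)$ tends to $m(g)$, then it spends a set of times of density one in any neighbourhood of the set of calibrated states.

*Proof:* Concatenating minimizers in (2.1) gives a half-trajectory without defect. The limits of its forward translates are calibrated, by lower semicontinuity. If $g_n\to g$, then $m(g_n)\to m(g)$, and the normalized functions $V_n$ have a subsequence converging to a solution of (2.1). This gives (i). Part (ii) is clear from the definition.

In (iii) we may assume that the solution lies in $X$. Since $E(0,t)=o(t)$, for each $N$ we have $E(t-N,t+N)\le1/N$ on a set of density one. By compactness, for large $N$ this forces $y(t)$ into the given neighbourhood. □

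By (1.5), the evolution operator $\Phi$ of the linearization along a process decays exponentially. Hence $p(t):=\int_t^\infty\Phi(s,t)^*g'(y(s))\,ds$ is the only bounded solution of

(2.2) $\quad -p'=A^*p+f'(y)^*p+g'(y).$

**Proposition 2.4** Let $(y,u)$ be calibrated by $V$, and let $P_\Omega$ be the projection onto $\Omega$. Then $y$ and $p$ are classical solutions, and

(2.3) $\quad u=P_\Omega(-B^*p),$

(2.4) $\quad V(x)\le V(y(t))+\langle p(t),x-y(t)\rangle+C|x-y(t)|^2,\quad x\in X,$

(2.5) $\quad H:=\ell(y,u)+\langle p,y'\rangle\equiv m(g).$

In Lemma 2.3(i), the pairs $(y,p)$ are bounded in $C^1(\mathbb R)$ and converge in $C^1$ on compact intervals.

*Proof:* For any other solution $(\tilde y,\tilde u)$, equation (2.2) gives

(2.6) $\quad \int_s^t(\ell(\tilde y,\tilde u)-\ell(y,u))+\big[\langle p,\tilde y-y\rangle\big]_s^t=\int_s^t\big(\langle u+B^*p,\tilde u-u\rangle+\tfrac12|\tilde u-u|^2+\rho\big).$

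Here $\rho$ is the value at $\tilde y$ of $g+\langle p,f\rangle$ minus its first order Taylor polynomial at $y$.

If $(\tilde y,\tilde u)$ is a process approaching $(y,u)$ exponentially at both ends, calibration shows that the left side, taken over $\mathbb R$, is nonnegative. Convex variations of $u$ on a compact interval therefore give (2.3). Taking $\tilde u=u$ on a half-line gives (2.4).

Bounded forcing makes $y$ and $p$ uniformly Hölder continuous. By (2.3) the forcing is then Hölder continuous, and so are $y'$ and $p'$ [18, Section 4.3]. This gives the assertions on regularity and convergence. Finally, (2.4) with $x=y(t+r)$ and $r\to0$ from both sides gives (2.5). □

We call $(y,p)$ a *calibrated extremal*.

## 3. LONG STAYS NEAR THE STEADY STATE

The aim of this section is a relation between the gain over steady operation and the time which an extremal spends near the steady state.

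Let $(y^o,u^o)$ be a steady state with constant costate $p^o$. Put

$$L:=A+f'(y^o),\quad Q:=(g+\langle p^o,f\rangle)''(y^o),\quad \Pi(\nu):=I+B^*(-\nu-L^*)^{-1}Q(\nu-L)^{-1}B.$$

From now on we assume

(3.1) $\quad\ell(y^o,u^o)=m(g),\quad u^o\in\operatorname{int}\Omega,\quad \Pi(i\xi)$ is positive definite for all $\xi\in\mathbb R$.

Then $(y^o,p^o)$ is an equilibrium of the optimality system (1.2), (2.2), (2.3). For small $z=(y-y^o,p-p^o)$ this system reads

$$z'=\mathcal Mz+N(z),\qquad \mathcal M=\begin{pmatrix}L&-BB^*\\-Q&-L^*\end{pmatrix},\qquad N(0)=0,\quad N'(0)=0.$$

The operator $\mathcal M$ is a bounded perturbation of $\operatorname{diag}(A,-A^*)$. Hence its resolvent is compact, and is $O(|\nu|^{-1})$ at infinity in every vertical strip. An imaginary eigenvalue $i\xi$ would give a kernel of $\Pi(i\xi)$. Therefore

$$\lambda:=\inf\{|\operatorname{Re}\nu|:\nu\in\operatorname{spec}\mathcal M\}>0.$$

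Put $\gamma:=3\lambda/4$, or $\gamma:=1$ if the spectrum is empty.

The implicit function theorem continues the equilibrium to all $\tilde g$ near $g$. The equilibrium and $\mathcal M$ change by $O(\|\tilde g-g\|_{C^3})$. For the cost $\tilde g$ we always measure $z$ from its own equilibrium. Let $m_0(\tilde g)$ be the cost of the continued steady state, and define the *gain*

$$h(\tilde g):=m_0(\tilde g)-m(\tilde g)\ge0.$$

The operator $\mathcal M$ is skew-adjoint with respect to the symplectic form

$$\sigma((x_1,q_1),(x_2,q_2)):=\langle x_1,q_2\rangle-\langle q_1,x_2\rangle.$$

For the finer results we will assume

(3.2) $\quad\lambda<\infty$, and the spectrum on $\operatorname{Re}\nu=\lambda$ is one algebraically simple real eigenvalue, or one conjugate pair of algebraically simple eigenvalues.

Let $Z_\pm$ be the real spectral subspaces for $\operatorname{Re}\nu=\pm\lambda$, with projections $P_\pm$. They continue to $\tilde g$, with exponent $\lambda(\tilde g)$. Since $\sigma(P_-\cdot,\cdot)=\sigma(\cdot,P_+\cdot)$, the form $\sigma$ pairs $Z_-$ with $Z_+$ nondegenerately. Fix $\lambda'\in(\lambda,2\gamma)$ such that no eigenvalue has $\lambda<|\operatorname{Re}\nu|\le\lambda'$.

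On $[0,T]$ write $w_\alpha(t):=e^{-\alpha t}+e^{-\alpha(T-t)}$.

**Lemma 3.1** There is $\varepsilon_0>0$ such that the following holds, uniformly in $T$ and in $\tilde g$ near $g$. Let $\zeta$ be a mild solution of

(3.3) $\quad\zeta'=\mathcal M\zeta+R(t)\zeta$ on $[0,T]$, with $\|R(t)\|\le\varepsilon_0.$

(a) $|\zeta(t)|\le C\big(|\zeta(0)|e^{-\gamma t}+|\zeta(T)|e^{-\gamma(T-t)}\big)$.

(b) Assume (3.2), $|\zeta|\le K$ and $\|R\|\le Kw_\gamma$. Then, with constants depending on $K$,

$$\zeta(t)=e^{\mathcal Mt}a+e^{\mathcal M(t-T)}b+O(w_{\lambda'}(t)),\qquad a\in Z_-,\quad b\in Z_+,\quad a,b=O(1).$$

*Proof:* Let $G$ be the inverse Fourier transform of $(i\xi-\mathcal M)^{-1}$. Transforming $1_{[0,T]}\zeta$ gives

(3.4) $\quad\zeta(t)=G(t)\zeta(0)-G(t-T)\zeta(T)+\int_0^TG(t-s)R(s)\zeta(s)\,ds,\quad 0<t<T.$

For $\mathcal M_0=\operatorname{diag}(A-c,c-A^*)$ the corresponding kernel is given by the two semigroups, and it has any prescribed rate of decay if $c$ is large. In a vertical strip the resolvents of $\mathcal M$ and $\mathcal M_0$ differ by $O(|\nu|^{-2})$. We may therefore shift the line of integration for this difference.

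For $\gamma<\gamma_1<\lambda$ this gives $\|G(t)\|\le Ce^{-\gamma_1|t|}$. Let $w$ be the bracket in (a) plus an arbitrarily small positive constant. Then $w(s)\le e^{\gamma|t-s|}w(t)$. So for small $\varepsilon_0$ the integral operator in (3.4) has norm at most $1/2$ with respect to $\sup|\zeta|/w$. This proves (a).

Shifting to $\operatorname{Re}\nu=\mp\lambda'$ gives, for all real $r\ne0$,

$$G(r)=e^{\mathcal Mr}P_-+O(e^{-\lambda'r}),\qquad G(r)=-e^{\mathcal Mr}P_++O(e^{\lambda'r}).$$

By (a), $|R\zeta|\le Cw_{2\gamma}$. Put

$$a:=P_-\zeta(0)+\int_0^{T/2}e^{-\mathcal Ms}P_-R(s)\zeta(s)\,ds.$$

Since $\lambda'<2\gamma$, we have $a=O(1)$, and the contributions of $\zeta(0)$ and of $[0,T/2]$ to (3.4) add up to $e^{\mathcal Mt}a+O(e^{-\lambda't})$. The other half is treated in the same way. □

Letting $T\to\infty$ gives versions for bounded solutions on half-lines. In the situation of (b) they define coefficients $a(\zeta)\in Z_-$ and $b(\zeta)\in Z_+$ by

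(3.5) $\quad\zeta(t)=e^{\mathcal Mt}a(\zeta)+O(e^{-\lambda't})\ \ (t\to\infty),\qquad \zeta(t)=e^{\mathcal Mt}b(\zeta)+O(e^{\lambda't})\ \ (t\to-\infty).$

**Lemma 3.2** Assume (3.2) with a real eigenvalue. Let $g_n\to g$, $\lambda_n:=\lambda(g_n)$ and $T_n\to\infty$. Let $\zeta_n$ satisfy the hypotheses of Lemma 3.1(b) on $[S,T_n-S]$, with $S$ and $K$ fixed. If $\zeta_n\to\zeta^+$ and $\zeta_n(T_n+\cdot)\to\zeta^-$ locally uniformly, then

$$e^{\lambda_nT_n/2}\zeta_n(T_n/2)\to a(\zeta^+)+b(\zeta^-).$$

*Proof:* We have $\zeta_n(t)=e^{-\lambda_nt}a_n+e^{-\lambda_n(T_n-t)}b_n+O(w_{\lambda'}(t))$ with bounded $a_n,b_n$. Letting $n\to\infty$ at fixed $t$, and then $t\to\infty$, shows that every limit point of $a_n$ equals $a(\zeta^+)$. Likewise $b_n\to b(\zeta^-)$. Now put $t=T_n/2$. □

Choose $\delta>0$ so that on $|z|\le\delta$ the control is interior and $\|N'\|\le\varepsilon_0$. A *stay* of a calibrated extremal is an interval on which $|z|\le\delta$. During a stay both $z$ and $z'$ solve equations of the form (3.3). Hence on a stay $[0,T]$

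(3.6) $\quad|z(t)|+|z'(t)|\le Cw_\gamma(t).$

Consequently Lemma 3.1(b) applies to $z$, to $z'$, and to the difference of two extremals on a common stay. Only $z=0$ has the stay $\mathbb R$.

**Proposition 3.3** Let $z,\hat z$ be calibrated for $\tilde g$. At points of their stays,

(3.7) $\quad h(\tilde g)=-\frac12\sigma(z',z)+O(|z|^3),\qquad \sigma(z'+\hat z',\hat z-z)=O(|\hat z-z|^3).$

Assume further (3.2) with a real eigenvalue. Let $z_n$ be calibrated for $g_n\to g$ and have stays $[S,T_n-S]$ with $T_n\to\infty$. If $z_n\to z^+$ and $z_n(T_n+\cdot)\to z^-$, then

(3.8) $\quad h(g_n)e^{\lambda_nT_n}\to\lambda\,\sigma(a(z^+),b(z^-)).$

*Proof:* Near the equilibrium $H=\tilde g(y)+\langle p,Ay+f(y)\rangle-\frac12|B^*p|^2$. At a point of an extremal its derivative is $\sigma(z',\cdot)$. The unbounded term of $H$ is quadratic, and the rest has bounded third derivatives. The trapezoidal rule thus gives

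$$H(\hat z)-H(z)=\tfrac12\sigma(z'+\hat z',\hat z-z)+O(|\hat z-z|^3).$$

Now $H=m(\tilde g)$ on calibrated extremals and $H=m_0(\tilde g)$ at the equilibrium. This proves (3.7).

Write $a=a(z^+)$ and $b=b(z^-)$. By Lemma 3.2, at $t=T_n/2$ we have $e^{\lambda_nT_n/2}z_n\to a+b$ and $e^{\lambda_nT_n/2}z_n'\to\lambda(b-a)$. Insert this in (3.7). □

## 4. HIDDEN THRESHOLDS

We now ask what can end the optimality of a steady state satisfying (3.1).

**Definition 4.1** A cost $g$ satisfying (3.1) is a *hidden threshold*, or briefly a *threshold*, if $h(\tilde g)>0$ for costs $\tilde g$ arbitrarily near $g$.

**Proposition 4.2** Under (3.1), $g$ is a threshold if and only if it has a calibrated extremal $z\ne0$. In that case $h(g-\mu\varphi)>0$ for all small $\mu>0$, whenever

(4.1) $\quad\varphi\in\mathcal G,\qquad\varphi(y^o)=0<\varphi(y)$ for $y\ne y^o$.

*Proof:* Let $g_n\to g$ and $h(g_n)>0$. A calibrated extremal $z_n$ is not zero, so after a translation $|z_n(0)|>\delta$. Pass to the limit.

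Conversely, let $z\neq0$ be calibrated by $V$. The equilibrium and $m_0$ do not depend on $\mu$. Suppose that $h(g-\mu\varphi)=0$, and let $V_\mu$ solve (2.1) for $g-\mu\varphi$. Along $z$,

$$\mu\int_s^t\varphi(y)\le(V_\mu-V)(y(t))-(V_\mu-V)(y(s)).$$

Hence $\varphi(y)$ is integrable over $\mathbb R$, and $y$ tends to $y^o$ along sequences of times going to $\pm\infty$. The same inequality now gives $\int_{\mathbb R}\varphi(y)\le0$. So $y\equiv y^o$ and $z=0$, a contradiction. □

The gain beyond a hidden threshold grows almost linearly. No nondegeneracy is needed for this.

**Theorem 4.3** If $g$ is a threshold and $\varphi$ satisfies (4.1), there is $c>0$ with $h(g-\mu\varphi)\ge c\mu/\log(1/\mu)$ for small $\mu>0$.

*Proof:* Write $h=h(\mu)>0$, and let $z$ be calibrated for $g-\mu\varphi$. By (3.6) and (3.7), a stay of length $T$ forces $h\le Ce^{-\gamma T}$. Thus all stays are shorter than $C\log(1/h)$.

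There are $S,c>0$ such that, for small $\mu$, $|z(t)|>\delta$ implies $\int_t^{t+S}\varphi(y)\ge c$. Otherwise a limit extremal would have $|z(0)|\ge\delta$ and $y\equiv y^o$ on $[0,\infty)$, although the latter gives $p(0)=p^o$.

So the lower time average of $\varphi$ along $z$ is at least $c/\log(1/h)$. Using this process for larger values of $\mu$ shows that the Lipschitz function $h$ satisfies $h'\log(1/h)\ge c$ almost everywhere. Integration gives $h\log(e/h)\ge c\mu$, and the assertion follows. □

**Definition 4.4** A threshold is a *jump* if it has a calibrated extremal whose translates do not have $0$ as a limit point. A *pulse* is a calibrated extremal $z\ne0$ which tends to $0$ as $t\to\pm\infty$.

A threshold is *principal* if (3.2) holds, and every calibrated extremal $z\ne0$ which tends to $0$ in one time direction satisfies $\limsup e^{\lambda|t|}|y(t)-y^o|>0$ in that direction.

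At a jump, a regime which keeps away from steady operation has the same average cost. Principality says that calibrated extremals arrive and leave along the slowest modes. In particular their coefficients in (3.5) are nonzero.

**Lemma 4.5** Let $g$ be a threshold which satisfies (3.2) and is not a jump. Then the solution of (2.1) is unique up to a constant. If $z^+$ and $z^-$ are calibrated and tend to $0$ at $+\infty$ and $-\infty$ respectively, then

$$\sigma(a(z^+),b(z^-))\ge0.$$

*Proof:* Let $V,\tilde V$ solve (2.1). From $x\in X$ follow a half-trajectory without $V$-defect. The limits of its forward translates are calibrated, so it has $y^o$ as a limit point. This gives $\tilde V(x)-\tilde V(y^o)\le V(x)-V(y^o)$, and symmetry gives equality.

The inequality expresses that it does not pay to cut the corner from $z^+$ to $z^-$. Write $x=y-y^o$, $v=u-u^o$, and

$$W(x):=V(y^o+x)-V(y^o)-\langle p^o,x\rangle,\qquad\Lambda(x,v):=\tfrac12|v|^2+\tfrac12\langle Qx,x\rangle.$$

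By (2.6) at the steady state, solutions in $X$ satisfy

(4.2) $\quad W(x(s))\le\int_s^t\big(\Lambda(x,v)+O(|x|^3)\big)+W(x(t)),$

with equality if they are calibrated.

Put $z_1=(x_1,q_1):=e^{\mathcal Mt}a(z^+)$ and $z_2=(x_2,q_2):=e^{\mathcal Mt}b(z^-)$. Take $t_n=n$ if the leading eigenvalue is real, and $t_n=2\pi n/\theta$ if the leading eigenvalues are $\lambda\pm i\theta$, $\theta>0$. With $\varepsilon_n:=e^{-\lambda t_n}$,

$$z^+(t_n+\cdot)/\varepsilon_n\to z_1,\qquad z^-(-t_n+\cdot)/\varepsilon_n\to z_2.$$

A solution $(x,q)$ of $z'=\mathcal Mz$ satisfies $\langle q,x\rangle'=-2\Lambda(x,-B^*q)$. Equality in (4.2) along the two tails therefore gives

$$W(x^+(t_n+t))/\varepsilon_n^2\to\tfrac12\langle q_1,x_1\rangle(t),\qquad W(x^-(-t_n+t))/\varepsilon_n^2\to\tfrac12\langle q_2,x_2\rangle(t).$$

Now let $(x,q):=z_1+z_2$ and fix $r>0$. Start at time $-r$ from the state $y^+(t_n-r)$, and use the control $u^o-\varepsilon_nB^*q$ on $[-r,r]$. The deviation from $y^o$, divided by $\varepsilon_n$, tends to $x+d$, where $d(t):=-e^{L(t+r)}x_2(-r)$. Note that $\langle q,d\rangle'=-\langle Qx,d\rangle$.

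Apply (4.2) to this solution, and estimate $W$ at its end point by (2.4) at $y^-(-t_n+r)$. In the limit,

$$\tfrac12\langle q_1,x_1\rangle(-r)\le-\Big[\tfrac12\langle q,x\rangle+\langle q,d\rangle\Big]_{-r}^{r}+\tfrac12\int_{-r}^r\langle Qd,d\rangle+\Big(\tfrac12\langle q_2,x_2\rangle+\langle q_2,x_1+d\rangle+C|x_1+d|^2\Big)(r).$$

The terms $\langle q_1,x_1\rangle(-r)$, $\langle q_2,x_2\rangle(r)$ and $\langle q_2,d\rangle(r)$ cancel. Moreover $z_1(r)$ and $z_2(-r)$ are $O(e^{-\lambda r})$, and $d(t)=O(e^{-\lambda r-\omega(t+r)})$. Since $d(-r)=-x_2(-r)$, what remains is

$$0\le\tfrac12\sigma(z_1,z_2)(-r)+\tfrac12\sigma(z_1,z_2)(r)+O(e^{-2\lambda r}).$$

The function $\sigma(z_1,z_2)$ is constant. Let $r\to\infty$. □

**Theorem 4.6** Let $g$ be a principal threshold which is not a jump. Then the leading eigenvalue is real, pulses exist, and every calibrated extremal $z\ne0$ is a pulse. Each pulse satisfies

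$$\int_{\mathbb R}(\ell(y,u)-\ell(y^o,u^o))\,dt=0,\qquad\sigma(a(z),b(z))>0.$$

In particular, a principal threshold with nonreal leading eigenvalues is a jump.

*Proof:* Let $z\ne0$ be calibrated, with $|z(0)|>\delta$. Such extremals exist by Proposition 4.2. The limits of translates of $z$ at $\pm\infty$ are calibrated, and there is no jump. Hence $z$ has arbitrarily long stays on both sides of $0$.

Translate to the left ends of long maximal stays in $(0,\infty)$ and pass to the limit. This gives a calibrated $z^+$ with $|z^+(0)|=\delta$ and with the stay $[0,\infty)$. Similarly one obtains $z^-$ with the stay $(-\infty,0]$. By principality $a(z^+)\ne0$ and $b(z^-)\ne0$.

Lemma 4.5, applied to the translates of $z^+$, gives $\sigma(e^{\mathcal Ms}a(z^+),b(z^-))\ge0$ for all $s$. For nonreal eigenvalues the first argument takes every direction in the plane $Z_-$. Then $\sigma(\cdot,b(z^-))$ vanishes on $Z_-$, which is impossible. So the eigenvalue is real and $Z_\pm$ are lines. The inequality of Lemma 4.5 is therefore strict for all nonzero $z^\pm$.

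Suppose that $z$ had finite maximal stays of lengths $T_n\to\infty$. The limits at their ends would be nonzero, and (3.8) with $g_n=g$ would give $0>0$. Hence the long stays of $z$ are half-lines, and $z$ is a pulse. Its excess cost is $V(y^o)-V(y^o)=0$. □

## 5. THE OPTIMAL PULSE TRAIN

This section solves Problem (1.1)–(1.4) near the following thresholds.

**Definition 5.1** A principal threshold which is not a jump is *regular* if:

- it has only one pulse $z_*$ up to translation;
- the control $u_*$ of this pulse takes its values in $\operatorname{int}\Omega$;
- the bounded solutions of the optimality system linearized along $z_*$ are the multiples of $z_*'$.

We first show that uniqueness and nondegeneracy can be achieved by a small change of the cost.

**Lemma 5.2** Let $g$ be a principal threshold which is not a jump. Along a pulse, $y$ is injective, $y\ne y^o$ and $y'\ne0$. Every pulse whose states lie on the curve $y(\mathbb R)$ is a translate of the given one.

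*Proof:* By Lemma 4.5 all calibrated processes share one $V$. So two of them may be cut and joined at a common state, and the result is calibrated.

Suppose that $y(t_0)=y^o$. Continue $y|_{(-\infty,t_0]}$ by the steady state. Principality at $+\infty$ shows that the resulting extremal is zero. Then the original pulse violates principality at $-\infty$.

If $y(t_1)=y(t_2)$ with $t_1<t_2$, the repeated loop is calibrated and gives a jump. If $y'(t_0)=0$, then by (2.5) the pair $(y(t_0),u(t_0))$ is another optimal steady state, which again gives a jump.

Joined processes are $C^1$, so two pulses have the same velocity at a common state. On the embedded curve $y(\mathbb R)$ this determines the parametrization up to translation. □

**Proposition 5.3** Let $g$ be a principal threshold which is not a jump, and let $z_*$ be a pulse with control in $\operatorname{int}\Omega$. There is $\psi\in\mathcal G$ such that $g+\varepsilon\psi$ is a regular threshold for every $\varepsilon>0$.

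*Proof:* As is customary in Aubry–Mather theory, we penalize the distance from the chosen orbit. The pulse is $C^\infty$ in time, by iteration of the regularity argument in Proposition 2.4. Put $\Gamma:=y_*(\mathbb R)\cup\{y^o\}$.

Around each point outside $\Gamma$ take a bump function supported away from $\Gamma$. Around each point of $y_*(\mathbb R)$ write the curve as a graph over its tangent, and multiply the squared deviation from this graph by a bump function supported away from $y^o$. A countable sum of such functions, with small positive coefficients, gives $\psi\ge0$ in $\mathcal G$ with these properties: its zero set is $\Gamma$, all its derivatives vanish at $y^o$, and $\ker\psi''(y_*(t))=\mathbb Ry_*'(t)$.

Adding $\varepsilon\psi$ changes neither $m$ nor $\Pi$ nor $\mathcal M$. The pulse $z_*$ keeps its costate and its zero excess cost, so it remains calibrated. Conversely, let a process be calibrated by $\tilde V$ for the new cost, and let $E$ be its defect for $g$. Then

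(5.1) $\quad E(s,t)+\varepsilon\int_s^t\psi(y)=(V-\tilde V)(y(t))-(V-\tilde V)(y(s)).$

The total defect is finite, so the limits of translates at $\pm\infty$ are calibrated for $g$. Hence $y^o$ is a limit point in both time directions, and (5.1) gives $E\equiv0$ and $\psi(y)\equiv0$. By Lemma 5.2 the process is steady or a translate of the pulse. By Proposition 4.2, $g+\varepsilon\psi$ is a threshold. It is principal and is not a jump.

Let $\zeta=(\eta,\pi)$ be a bounded solution of the new linearized system. It decays exponentially by Lemma 3.1. Put $v:=-B^*\pi$ and $Q_*:=(g+\langle p_*,f\rangle)''(y_*)$. Integrating $\langle\pi,\eta\rangle'$ gives

$$\int_{\mathbb R}\big(|v|^2+\langle Q_*\eta,\eta\rangle\big)+\varepsilon\int_{\mathbb R}\langle\psi''(y_*)\eta,\eta\rangle=0.$$

The first integral is nonnegative, by (2.6) for $g$ with the controls $u_*+rv$, $r\to0$. Hence $\eta=c(t)y_*'$.

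Put $\pi_0:=\pi-cp_*'$. The state equation gives $c'y_*'=-BB^*\pi_0$. The constant $\sigma(z_*',\zeta)=\langle y_*',\pi_0\rangle$ vanishes, by decay. Pairing the first identity with $\pi_0$ gives $B^*\pi_0=0$, and so $c'=0$. Then $\pi_0$ is a bounded solution of the homogeneous adjoint equation, hence zero. Thus $\zeta=cz_*'$. □

We come to the main result.

**Theorem 5.4** Let $g$ be a regular threshold with pulse $z_*$, and put $\kappa:=\sigma(a(z_*),b(z_*))>0$. Then (i) and (ii) hold for all $\tilde g$ in a $C^3$ neighbourhood of $g$.

(i) If $h(\tilde g)=0$, the continued steady state is the only solution of Problem (1.1)–(1.4). If $\tilde g$ is a threshold, it is regular.

(ii) If $h(\tilde g)>0$, the calibrated processes are the translates of one nonconstant periodic process. These are the only solutions of Problem (1.1)–(1.4), and they minimize the limiting average cost among all controls and initial states. Every solution whose average cost tends to $m(\tilde g)$ spends a set of times of density one in any neighbourhood of this cycle. As $\tilde g\to g$, a translate of the cycle tends locally uniformly to the pulse, and its least period $\tau(\tilde g)$ satisfies

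(5.2) $\quad h(\tilde g)\,e^{\lambda(\tilde g)\tau(\tilde g)}\to\lambda\kappa.$

(iii) Let $\varphi\in\mathcal G$ and $\beta:=\int_{\mathbb R}(\varphi(y_*)-\varphi(y^o))\,dt>0$. For $\tilde g=g-\mu\varphi$ with $|\mu|$ small, case (ii) holds exactly when $\mu>0$. As $\mu\downarrow0$,

$$h\sim\frac{\lambda\beta\mu}{\log(1/\mu)},\qquad\tau=\frac1\lambda\Big(\log\frac1\mu+\log\log\frac1\mu+\log\frac\kappa\beta\Big)+o(1).$$

*Proof:* Write $a=a(z_*)$ and $b=b(z_*)$. We cut extremals at a transversal section, as in Lin's method [17], [22].

*Step 1: Decomposition into pulses.* Let $\Sigma$ be a closed disc with centre $z_*(0)$ in the hyperplane through that point orthogonal to $z_*'(0)$. By Lemma 5.2 we can take it so small that $0\notin\Sigma$ and $z_*$ meets $\Sigma$ only at $t=0$. Call $t$ a *centre* of an extremal $z$ if $z(t)\in\Sigma$. Choose $S$ with $|z_*(t)|<\delta$ for $|t|\ge S-1$.

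Let $g_n\to g$, and let $z_n$ be calibrated for $g_n$. Every limit of translates of the $z_n$ is $0$ or a translate of $z_*$. Hence $z_n(t_n+\cdot)\to z_*$ in $C^1_{loc}$ whenever $t_n$ is a centre. By transversality, the distances between distinct centres tend to infinity.

If $|z_n(t_n)|>\delta$, then every limit of $z_n(t_n+\cdot)$ is $z_*(s+\cdot)$ with $|s|<S-1$. So for large $n$ there is a centre at distance less than $S$ from $t_n$. Thus, for $\tilde g$ near $g$, all times at distance at least $S$ from the centres belong to stays.

By (3.8), the distance $T$ between consecutive centres satisfies

(5.3) $\quad h(\tilde g)e^{\lambda(\tilde g)T}\to\lambda\kappa\quad$ as $\tilde g\to g$.

Since the sequences above were arbitrary, this holds uniformly over all such distances in all calibrated extremals.

We will use the following consequence of nondegeneracy.

(5.4) Let $\zeta_n$ be uniformly bounded on intervals exhausting $\mathbb R$, with $\zeta_n(0)\perp z_*'(0)$. Suppose that $\zeta_n'=(\operatorname{diag}(A,-A^*)+K_n(t))\zeta_n$, where $K_n$ tends locally uniformly to the coefficient of the linearization along $z_*$. Then $\zeta_n\to0$ locally uniformly.

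Indeed, forward smoothing of the first component and backward smoothing of the second make the sequence precompact. Every limit is a multiple of $z_*'$, and orthogonality makes it zero.

Differences of extremals converging to $z_*$ solve equations of this type, because $u_*$ is interior.

*Step 2: Proof of (i).* If $h(\tilde g)=0$, then by (5.3) a calibrated extremal has at most one centre. So it is $0$ or a pulse, and Lemma 2.3(ii) gives the first assertion.

Suppose that there were distinct pulses $z_n,\hat z_n$ with centre $0$, for costs $g_n\to g$. Normalize their difference to have supremum one. It tends to zero on $[-S,S]$ by (5.4), and then uniformly on the two half-lines by Lemma 3.1(a). This is a contradiction.

The same argument applies to a bounded solution of the linearization along $z_n$, after subtracting a multiple of $z_n'$ to obtain orthogonality at $0$. So the pulse is nondegenerate.

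The uniform expansions (3.5) give $a(z_n)\to a$ and $b(z_n)\to b$, so their state components are nonzero. Interiority of the controls, positivity of $\Pi$ and condition (3.2) persist under small perturbations. Hence nearby thresholds are regular.

*Step 3: Proof of (ii).* If $h(\tilde g)>0$, then (3.6) and (3.7) exclude stays on half-lines. So the centres of a calibrated extremal form a two-sided infinite sequence.

Let $z,\hat z$ be calibrated, with centres $t_k,\hat t_k$ numbered increasingly from arbitrary starting points. Put

$$T_k:=t_{k+1}-t_k,\qquad\Delta_k:=\hat t_{k+1}-\hat t_k-T_k,$$

$$D:=\sup_k\Big(|\Delta_k|+\max_{0\le t\le T_k}|\hat z(\hat t_k+t)-z(t_k+t)|\Big).$$

By (5.3), $\sup_k|\Delta_k|\to0$ as $\tilde g\to g$. In particular $D$ is bounded. We claim that $D=0$ for $\tilde g$ near $g$.

Suppose instead that $D>0$ along a sequence $g_n\to g$. We suppress the index $n$ in the extremals and their centres, and put

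$$\zeta_k(t):=\big(\hat z(\hat t_k+t)-z(t_k+t)\big)/D.$$

Then $|\zeta_k|\le1$ on $[0,T_k]$, $\zeta_k(0)\perp z_*'(0)$, and

(5.5) $\quad\zeta_k(T_k+t)=\zeta_{k+1}(t)+\big(\hat z(\hat t_{k+1}+t-\Delta_k)-\hat z(\hat t_{k+1}+t)\big)/D.$

The last term is uniformly bounded. Hence $\zeta_k$ is uniformly bounded on $[-T_{k-1},T_k]$. By (5.4), $\zeta_k\to0$ locally uniformly for every choice of indices $k=k(n)$.

Choose $k$ with

(5.6) $\quad|\Delta_k|/D+\max_{[0,T_k]}|\zeta_k|\ge\frac12,$

and pass to a subsequence with $\Delta_k/D\to\bar\Delta$. By (5.5), $\zeta_k(T_k+\cdot)\to-\bar\Delta z_*'$.

Both $z(t_k+\cdot)$ and $\hat z(\hat t_k+\cdot)$ have the stay $[S+1,T_k-S-1]$. Evaluate at $T_k/2$ and multiply by $e^{\lambda_nT_k/2}$. By Lemma 3.2, $\zeta_k$ then gives the limit $-\bar\Delta\lambda b$, and the derivatives of both extremals give the limit $\lambda(b-a)$.

Divide the second formula of (3.7) by $2De^{-\lambda_nT_k}$. Its remainder becomes $O(D^2e^{-\lambda_nT_k/2})$. Therefore

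$$0=\sigma\big(\lambda(b-a),-\bar\Delta\lambda b\big)=\lambda^2\kappa\bar\Delta.$$

So $\bar\Delta=0$. Now $\zeta_k$ tends to zero near both ends of $[0,T_k]$, and by Lemma 3.1(a) it does so uniformly on this interval. This contradicts (5.6) and proves the claim.

Thus any two calibrated extremals are translates of one another. Taking $\hat z=z$ and $\hat t_k=t_{k+1}$ shows that $z$ has period $T_0$. Every period maps centres to centres, so $T_0$ is the least period. Now (5.3) gives (5.2). The remaining assertions follow from Proposition 2.1 and Lemma 2.3.

*Step 4: Proof of (iii).* Let $y_\mu^o=y^o+O(\mu)$ be the continued steady state. Since $m_0$ is a critical value of $H$, we have $m_0'(\mu)=-\varphi(y^o_\mu)$.

The function $m(\mu)$ is Lipschitz. Where it is differentiable and $h>0$, its derivative is minus the average of $\varphi$ over the optimal cycle, because this cycle is admissible for all $\mu$. On a period centred at $0$, (3.6) gives $|z(t)|\le Ce^{-\gamma|t|}$. Dominated convergence therefore yields $h'=(\beta+o(1))/\tau$. By (5.2), $\lambda\tau\sim\log(1/h)$. Hence, as $\mu\to0$,

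(5.7) $\quad\big(h\log(e/h)\big)'=\lambda\beta+o(1)\quad$ almost everywhere on $\{h>0\}$.

So $h$ increases on each component of $\{h>0\}$. Since $h(0)=0$, it vanishes for small $\mu<0$.

For $\mu>0$ put $T=\mu^{-1/2}$, and repeat $u_*|_{[-T/2,T/2]}$ periodically. By (1.5), the resulting periodic state differs from $y_*$ on this interval by $O(e^{-\gamma T/2}e^{-\omega(t+T/2)})$. The pulse has zero excess cost for $g$, and $m_0(\mu)=m(g)-\mu\varphi(y^o)+O(\mu^2)$. Thus

$$h(\mu)\ge\big(\beta\mu-O(e^{-\gamma T/2})\big)/T-O(\mu^2)>0.$$

Integrating (5.7) from $0$ now gives $h\log(1/h)\sim\lambda\beta\mu$, which implies the formula for $h$. Finally, $\lambda(g-\mu\varphi)=\lambda+O(\mu)$ and $\tau=O(\log(1/\mu))$. So (5.2) gives $e^{\lambda\tau}\sim\kappa\log(1/\mu)/(\beta\mu)$. □

**Remark:** In Theorem 5.4, $h$ is the gain over the *best* steady state. Indeed, as $\tilde g\to g$ the best steady states tend to $y^o$, since there is no jump. By the multiplier rule they are equilibria of the optimality system, so they coincide with the continued one.

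**Remark:** The function $\varphi$ in (iii) may vanish near $y^o$. Then all costs of the family agree near the steady state, and no local test of any order can locate the threshold.

**Remark:** The transition cannot be avoided by perturbing the family. Let $\varphi$ satisfy (4.1). For small $\varepsilon>0$, Proposition 4.2 shows that $h$ vanishes near $g+\varepsilon\varphi$ and is positive near $g-\varepsilon\varphi$. Every continuous path of costs close to the segment between them therefore contains a threshold, which is regular by (i).

**Remark:** Consider the principal thresholds which are not jumps and have a pulse with interior control. By Proposition 5.3 and Theorem 5.4(i), the regular thresholds are open and dense among them. We do not prove that principality itself is generic. Nor do we describe the optimum beyond a jump, or beyond a point where $\Pi$ degenerates.

## 6. THE HEAT EQUATION WITH ONE ACTUATOR

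It remains to show that regular thresholds exist. Consider, in $Y=L^2(0,\pi)$,

(6.1) $\quad y_t=y_{\theta\theta}+\chi(\theta)u(t),\qquad y(t,0)=y(t,\pi)=0,\qquad|u(t)|\le K.$

Let $y_k,\chi_k$ be the sine coefficients of $y$ and of $\chi\in Y$.

**Theorem 6.1** If $\chi_1\chi_2\ne0$ and $K$ is large enough, then (6.1) has a regular threshold with $y^o=0$, $\lambda=2$ and $\Pi(i\xi)=(4+\xi^2)/(1+\xi^2)$.

*Proof:* The coordinates $s:=y_1/\chi_1$ and $r:=(y_1/\chi_1-y_2/\chi_2)/3$ satisfy

$$s'=-s+u,\qquad r'=s-4r.$$

Choose a smooth function $r_*(t)$ which equals $e^{2t}$ near $-\infty$ and $-e^{-2t}$ near $+\infty$, and which has exactly two critical points, both nondegenerate. Put $s_*:=r_*'+4r_*$ and $u_*:=s_*'+s_*$, and let $K>\max|u_*|$.

The three monotone pieces of $r_*$ lie in the disjoint regions $\{r'>0,r>0\}$, $\{r'<0\}$ and $\{r'>0,r<0\}$. So $(s_*,r_*)$ is an embedded curve avoiding the origin. Let $\Gamma\subset\mathbb R^2$ be its closure.

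Let $W_0:=-\frac12s^2-s|s|$. On both tails of the curve $\nabla W_0=(-u_*,0)$. Choose a smooth $k(t)$ with compact support and $\int_{\mathbb R}(kr_*'-u_*s_*')=0$. Along the curve prescribe the gradient $(-u_*,k)$ and the value $\int_{-\infty}^t(kr_*'-u_*s_*')$. These data are compatible, and on both tails they agree with those of $W_0$. A tubular neighbourhood and a partition of unity extend them to $W\in C^1(\mathbb R^2)$, equal to $W_0$ near $0$ and smooth near $\Gamma\setminus\{0\}$.

The continuous function

$$F_W:=\tfrac12W_s^2+sW_s-(s-4r)W_r$$

equals $\frac32s^2$ near $0$. Hence it is smooth near all of $\Gamma$. Choose a smooth $F\ge F_W$, with equality exactly on $\Gamma$ and with $F-F_W$ flat at $0$. Take $g\in\mathcal G$ equal to $F(s,r)$ on a ball containing $X$ in its interior. Along every process,

(6.2) $\quad\ell+\frac{d}{dt}W=\frac12(u+W_s)^2+F-F_W\ge0.$

So $m(g)=0$, and the zero steady state is optimal.

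Suppose that the right side of (6.2) vanishes identically. Then $(s,r)$ lies on $\Gamma$ and solves the system with feedback $u=-W_s$, which is Lipschitz near $\Gamma$. So $u$ is zero or a translate of $u_*$. Conversely, these processes have total cost zero and tend to $0$ at both ends, so they are calibrated.

For any calibrated process, the integral of (6.2) over an interval is an increment of $W-V$, and hence is bounded. Its limits of translates at $\pm\infty$ are therefore among the processes just found. Thus $0$ is a limit point in both time directions, and the integral of (6.2) over $\mathbb R$ vanishes. So there are no further calibrated processes.

Here $\langle Qy,y\rangle=3s^2$, which gives the stated $\Pi$. The operator $\mathcal M$ is block triangular. Its eigenvalues are $\pm2$, which are simple, and $\pm j^2$ for $j\ge2$. On both tails $|s_*|$ is a positive multiple of $e^{-2|t|}$. By Proposition 4.2, $g$ is a threshold. It is principal and is not a jump, so Proposition 5.3 completes the proof. □
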